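\documentclass[10pt,oneside]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}

\begin{document}

\title[Necessity of a Lyapunov condition for Talagrand's inequality]{Necessity of a Lyapunov Condition for Talagrand's Inequality: Semiconvex Potentials in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\mu=e^{-V}\dd x$ be a probability measure on $\R^m$, $m\ge3$, where $V$ is $C^2$ with Hessian bounded from below. We prove that $\mu$ satisfies Talagrand's inequality $W_2H$ if and only if a Lyapunov condition $\LL_aW\le -cW+b\one_{B(0,R)}$ holds for some $\mu$-symmetric diffusion operator $\LL_a$ whose intrinsic distance dominates both $|x-y|$ and $|x-y|^2$. In this class, Gozlan's weighted Poincar\'e criterion therefore becomes necessary once the weight may depend on $\mu$. For $m=2$ we obtain the equivalence only after adding a Gaussian coordinate. Without the bound on the Hessian it fails in every dimension $m\ge2$: we construct a smooth positive density that satisfies $W_2H$ but loses even the Poincar\'e inequality when multiplied by $e^{x_1}$.
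\end{abstract}

\maketitle

\allowdisplaybreaks

\section{Introduction}

This paper concerns the converse of two well-known criteria for Talagrand's inequality, the Lyapunov condition and Gozlan's condition. Throughout, $\mu(\dd x)=e^{-V(x)}\dd x$ is a probability measure on $\R^m$ with $V\in C^2$, and $\LL=\Delta-\nabla V\cdot\nabla$. We say that $\mu$ satisfies $W_2H$ if there is a constant $C_T$ such that for all probability measures $\nu$
\begin{equation}\label{eqT}
W_2^2(\nu,\mu)\le C_T\,H(\nu|\mu),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy.

Cattiaux-Guillin-Wu \cite{CGW} derived \eqref{eqT} from the existence of a function $W\ge1$ with
\begin{equation}\label{eqLya}
\LL W\le(-c|x|^2+b)W .
\end{equation}
Gozlan \cite{Goz10} derived it from a Poincar\'e inequality with the weights $(1+x_i^2)^{-1}$, for which he gave a pointwise condition on $V$. The two conditions are not comparable, see \cite{CGW}. Liu \cite{Liu15} showed by an elementary argument that each of them yields the Gaussian integrability of $\mu$, and he also treated operators with variable diffusion coefficients.

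For the neighbours of $W_2H$, Lyapunov conditions are known to be necessary too. The Poincar\'e inequality is equivalent to $\LL W\le-cW+b\one_{B(0,R)}$ by Bakry-Barthe-Cattiaux-Guillin \cite{BBCG} and Cattiaux-Guillin-Zitt \cite{CGZ}. With $W>0$ in place of $W\ge1$, condition \eqref{eqLya} is equivalent to the transportation-information inequality $W_2I$ \cite{Liu17}, and under a lower curvature bound to the logarithmic Sobolev inequality \cite{CGW,Liu16}. The inequality $W_2H$ itself is equivalent to dimension-free Gaussian concentration \cite{Goz09} and to a restricted logarithmic Sobolev inequality \cite{GRS}, and on the line Gozlan \cite{Goz12} found an explicit criterion. As far as we know, no condition of Lyapunov or weighted Poincar\'e type has been shown to characterize it for $m>1$.

To obtain one, we let the diffusion coefficient vary. For a smooth field $A$ of positive-definite symmetric matrices, put
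\[ \LL_Af=e^{V}\mathrm{div}(e^{-V}A\nabla f),\qquad \Gamma_A(f)=\langle\nabla f,A\nabla f\rangle . \]
Let $\rho_A$ be the intrinsic distance, that is, the Riemannian distance of the metric $A^{-1}$. We call $A$ \emph{admissible} if
\begin{equation}\label{eqAdm}
\rho_A(x,y)\ge\max\{|x-y|,\,|x-y|^2\},\qquad x,y\in\R^m .
\end{equation}
This forces $A\le I$. When $A=aI$ for a function $a$, we write $\LL_a$. Our assumption on the potential is semiconvexity at large scales: for some $K\ge0$,
\begin{equation}\label{eqSemi}
V((1-t)x+ty)\le(1-t)V(x)+tV(y)+K(1+|x-y|^2)
\end{equation}
for all $x,y\in\R^m$ and $t\in[0,1]$. This holds whenever $\mathrm{Hess}\,V$ is bounded from below, and it survives the addition of a bounded or a Lipschitz function to $V$. No relation between $K$ and $C_T$ is required.

\begin{theorem}\label{thmMain}
Let $m\ge3$ and let $V\in C^2$ satisfy \eqref{eqSemi}. The following statements are equivalent.
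\begin{enumerate}
\item $\mu$ satisfies $W_2H$.
\item There are an admissible $A$ and a constant $C_A$ such that $\mathrm{Var}_\mu(f)\le C_A\int\Gamma_A(f)\,\dd\mu$ for all locally Lipschitz $f\in L^2(\mu)$.
\item There are a smooth function $a>0$ with $aI$ admissible, a $C^2$ function $W\ge1$ and constants $b,c,R>0$ such that
\[ \LL_aW\le-cW+b\one_{B(0,R)} . \]
\end{enumerate}
The implications $(3)\Rightarrow(2)\Rightarrow(1)$ hold for every $m\ge1$ and without \eqref{eqSemi}.
\end{theorem}

The new part is $(1)\Rightarrow(3)$. The other implications follow \cite{BBCG} and Gozlan's method \cite{Goz10}.

\begin{remark}
Both criteria above are cases of statement (2). Gozlan's corresponds to a multiple of $A=\mathrm{diag}((1+x_i^2)^{-1})$. Condition \eqref{eqLya} gives, by \cite[Lemma 3.4]{CGW},
\begin{equation}\label{eqHardy}
\int h^2|x|^2\,\dd\mu\le C\int(|\nabla h|^2+h^2)\,\dd\mu .
\end{equation}
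Taking $h=f(1+|x|^2)^{-1/2}$ and using the Poincar\'e inequality on a large ball, we get (2) for a multiple of $A=(1+|x|^2)^{-1}I$.
\end{remark}

\begin{remark}
Statement (3) cannot be replaced by \eqref{eqLya}, even when the Hessian is bounded. Take a smooth even function $v$ with $v''$ bounded such that, for $t\ge1$, we have $v'(t)\asymp1+\mathrm{dist}(t,\{2^n\}_{n\ge0})$ and $|v''|\le v'^2/4$. For $|t|\ge1$, the choice $a=v'^{-2}$, $W=e^{v/2}$ gives $\LL_aW\le-W/8$, and a multiple of $a$ extends to an admissible coefficient. By tensorization, $V(x)=\sum_iv(x_i)+\mathrm{const}$ gives a measure satisfying $W_2H$. However, unit bumps at $(2^n,0,\dots,0)$ violate \eqref{eqHardy}.
\end{remark}

\begin{remark}
For $m=1$, the implication $(1)\Rightarrow(2)$ follows without \eqref{eqSemi} from \cite{Goz12} and Muckenhoupt's criterion. One takes $a^{-1/2}\asymp1+\tau'$, where $\tau$ is the increasing map sending $\mu$ to the two-sided exponential law. For $m=2$, let $\gamma$ be the Gaussian measure on $\R$. Then $\mu$ satisfies $W_2H$ if and only if $\mu\otimes\gamma$ does, and under \eqref{eqSemi} Theorem \ref{thmMain} applies to this product. We do not know whether the extra coordinate is needed.
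\end{remark}

The theorem has a consequence for perturbations. The logarithmic Sobolev inequality is stable under Lipschitz perturbations of the potential, by Aida-Shigekawa \cite{AS}, and $W_2H$ is stable under bounded ones, by Gozlan-Roberto-Samson \cite{GRS}. Write $\mu_\psi=e^\psi\mu/\mu(e^\psi)$.

\begin{proposition}\label{propLip}
Let $m\ge1$ and let $\psi$ be Lipschitz. If statement (2) holds for $\mu$, then it holds for $\mu_\psi$ with the same $A$. If $V$ satisfies \eqref{eqSemi} and $\mu$ satisfies $W_2H$, then $\mu_\psi$ satisfies $W_2H$.
\end{proposition}

Our last result shows that \eqref{eqSemi} cannot be dropped, either from Theorem \ref{thmMain} or from the second assertion above.

\begin{theorem}\label{thmEx}
For every $m\ge2$ there is $V\in C^\infty(\R^m)$ such that $\mu$ satisfies $W_2H$, while for $\psi(x)=x_1$ the measure $\mu_\psi$ satisfies no Poincar\'e inequality, and hence not $W_2H$. For this $\mu$, statements (2) and (3) are false.
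\end{theorem}

Here is the idea of $(1)\Rightarrow(3)$. From each distant unit cube, $W_2H$ produces a chain of cubes whose masses grow at a Gaussian rate. Semiconvexity turns the chain into a channel, along which the mass of the first cube can flow while slowing down. Different channels overlap and require different speeds at the same point. When $m\ge3$ we can separate them into disjoint interpenetrating sheets, and insulate the sheets from each other by making $a$ very small on their boundaries. The resulting constants are not dimension-free.

Section \ref{secMain} proves Theorem \ref{thmMain}, and Section \ref{secPert} proves the other two results.

\section{Proof of Theorem \ref{thmMain}}\label{secMain}

In the lemmas below, $c$ and $C$ are positive constants depending only on $m$ and $V$, and $\asymp$ means comparability up to such constants. We write $|E|$ for the Lebesgue measure of a polytope $E$ in its own dimension, and $f_E$ for the corresponding average of $f$. For $z\in\Z^m$, let $Q_z=z+[0,1]^m$.

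We begin with the channels.

\begin{lemma}\label{lemChannel}
Assume \eqref{eqT} and \eqref{eqSemi}. There is $R_1\ge20\sqrt m$ with the following property. For each $z$ in $\mathcal Z=\{z\in\Z^m:|z|\ge R_1\}$, there are a point $z^*\in\Z^m$ with $|z^*-z|\ge|z|/3$ and a measure $\nu_z$ such that
\begin{equation}\label{eqDom}
\one_{Q_z}\mu\le\nu_z\le Ce^{-c|x-z|^2}\one_{B(z,|z|/2)}\,\mu,
\end{equation}
and for every Lipschitz $g\ge0$
\begin{equation}\label{eqChannel}
\int g\,\dd\nu_z\le C\int\frac{|\nabla g(x)|}{1+|x-z|}\,\dd\nu_z(x)+2\int_{Q_{z^*}}g\,\dd\nu_z .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1}. We claim that there are $\alpha>0$, $s_0\ge4\sqrt m$ and $R_0$ with the following property. If $y\in\Z^m$, $|y|\ge R_0$ and $s_0\le s\le|y|/4$, then some $y'\in\Z^m$ satisfies
\begin{equation}\label{eqGrow}
|y'-y|\le s,\qquad \mu(Q_{y'})\ge e^{\alpha s^2}\mu(Q_y).
\end{equation}
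This is an analogue of the tail condition in \cite{Goz12}.

The dual form of \eqref{eqT}, due to Bobkov-G\"otze \cite{BG}, reads $\mu(e^{\hat f})\le e^{\mu(f)}$ for bounded $f$, where $\hat f(x)=\inf_{x'}\{f(x')+|x-x'|^2/C_T\}$. Take $f=t\one_B$ with $B=B(y,s/2)$ and $t=s^2/(16C_T)$. Then $\hat f\ge t\one_{Q_y}$, so
\[ 1+(e^t-1)\mu(Q_y)\le e^{t\mu(B)} . \]
Since $B\subset\{|x|\ge|y|/2\}$ and $\mu$ is Gaussian integrable \cite{DGW}, we have $t\mu(B)\le1$ once $R_0$ is large. Hence $\mu(B)\ge\frac{e^t-1}{2t}\mu(Q_y)$. The ball $B$ is covered by at most $(3s)^m$ cubes $Q_{y'}$ with $|y'-y|\le s$. This gives \eqref{eqGrow} with $\alpha=1/(32C_T)$ and $s_0$ large.

{\bf Step 2}. Put $K'=\alpha+5K$, fix an integer $j_0\ge8K'/\alpha$, and let $q=2^{1/(2j_0)}$ and $R_1=\max\{2R_0,10s_0\}$. For $z\in\mathcal Z$ define
\[ s_j=\min\{s_0q^j,\,|z|/10\},\qquad G_j=\sum_{i<j}s_i^2 . \]
If $j\ge j_0$, then $G_j\ge j_0s_j^2/2$. If $j<j_0$, then $s_j^2\le2s_0^2$. In both cases
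\begin{equation}\label{eqCredit}
K's_j^2\le\tfrac{\alpha}{4}G_j+C .
\end{equation}

Start from $y_0=z$. As long as $|y_j-z|<|z|/3$, choose $y_{j+1}$ by \eqref{eqGrow} with $y=y_j$ and $s=s_j$. The masses of the cubes increase strictly, so the procedure stops at some $n\ge1$. Put $z^*=y_n$. All the cubes $Q_{y_j}$ lie in $B(z,|z|/2)$, and $\mu(Q_{y_j})\ge e^{\alpha G_j}\mu(Q_z)$.

Let $\mu_j$ be $\mu$ conditioned on $Q_{y_j}$. For $j<n$, let $T$ be the Brenier map from $\mu_j$ to $\mu_{j+1}$. For $0\le r\le1$, let $\mu_{j+r}$ be the image of $\mu_j$ under $T_r=(1-r)\mathrm{id}+rT$. By McCann \cite{McC}, these measures have Lebesgue densities $p_{j+r}$. His Jacobian equation and the concavity of $\log\det$ give
\[ p_{j+r}(T_rx)\le p_j(x)^{1-r}p_{j+1}(Tx)^r\qquad\text{for $\mu_j$-a.e. }x . \]
Since $|Tx-x|\le2s_j$, assumption \eqref{eqSemi} yields, for $t\in[j,j+1]$,
\begin{equation}\label{eqInterp}
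\mu_t\le\frac{e^{5Ks_j^2}}{\mu(Q_{y_j})}\,\mu .
\end{equation}
Moreover,
\begin{equation}\label{eqSupp}
1+|x-z|\le Cs_j\qquad\text{on the support of }\mu_t .
\end{equation}
This is clear if $s_j=|z|/10$, and otherwise it follows by summing a geometric series.

{\bf Step 3}. Let $G(t)$ interpolate the values $G_j$ linearly, and set
\[ M(t)=\mu(Q_z)e^{\alpha G(t)/2},\qquad \nu_z=M(0)\mu_0+\int_0^nM'(t)\mu_t\,\dd t+M(n)\mu_n . \]
The first term is $\one_{Q_z}\mu$. On $(j,j+1)$ we have $M'=\frac\alpha2s_j^2M$. Using \eqref{eqInterp}, \eqref{eqCredit} and $G_j\ge j$, we get
\[ M'(t)\mu_t\le e^{K's_j^2-\alpha G_j/2}\mu\le Ce^{-\alpha G_j/4}\mu\le Ce^{-\alpha j/8}e^{-K's_j^2/2}\mu . \]
The measure $M(n)\mu_n\le e^{-\alpha G_n/2}\mu$ obeys the same bound with $j=n-1$. Summing over $j$ and using \eqref{eqSupp} proves \eqref{eqDom}.

The function $u(t)=\int g\,\dd\mu_t$ is Lipschitz, and $|u'(t)|\le2s_j\int|\nabla g|\,\dd\mu_t$ a.e.\ on $(j,j+1)$. Integration by parts gives
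\[ \int g\,\dd\nu_z=2M(n)u(n)-\int_0^nM(t)u'(t)\,\dd t . \]
Since $2s_jM=4M'/(\alpha s_j)$, inequality \eqref{eqChannel} follows from \eqref{eqSupp}.
\end{proof}

The next lemma lets a weight vanish on the boundary of a convex set at no cost. Inequalities of this kind go back to Boas-Straube \cite{BS}. We need a constant that does not depend on the shape.

\begin{lemma}\label{lemConvex}
Let $P\subset\R^m$ be a convex polytope with nonempty interior, centroid $o$ and diameter at most $h$. Let $\phi(x)=1-\inf\{t>0:x-o\in t(P-o)\}$. Let $D_1,\dots,D_k\subset\partial P$ be disjoint convex polytopes of dimension $m-1$, and let $N_i$ be the convex hull of $o$ and $D_i$. Define $\phi_P=1$ on $\bigcup_iN_i$ and $\phi_P=\phi$ on the rest of $P$. Then for Lipschitz $f$
\[ \int_P|f-f_P|\,\dd x+\sum_i|N_i|\,|f_{D_i}-f_P|\le C_mh\int_P\phi_P|\nabla f|\,\dd x , \]
where $C_m$ depends only on $m$.
\end{lemma}

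\begin{proof}
The function $\phi$ is concave. By the isoperimetric inequality for log-concave densities on a convex set of diameter $h$, see \cite{LS}, there is $t\in\R$ with $\int_P|f-t|\phi\le h\int_P|\nabla f|\phi$. The field $\phi(x)(x-o)$ vanishes on $\partial P$ and has divergence $(m+1)\phi-1$. So for $u=|f-t|$,
\[ \int_Pu=(m+1)\int_Pu\phi+\int_P\phi\,(x-o)\cdot\nabla u\le(m+2)h\int_P\phi|\nabla f| . \]
This bounds the first term. The divergence theorem for $f(x)(x-o)$ on $N_i$ gives $m|N_i|(f_{D_i}-f_{N_i})=\int_{N_i}(x-o)\cdot\nabla f$. Hence
\[ |N_i|\,|f_{D_i}-f_P|\le\int_{N_i}\big(h|\nabla f|+|f-f_P|\big). \]
The cones $N_i$ meet only at $o$, so we may sum over $i$.
\end{proof}

We now replace the overlapping channels by a single weight. The sheets that we use are modelled on the Heegaard surface of a triangulation. Interpenetrating phases are also a familiar source of nonlocal effects in three-dimensional homogenization, see for example \cite{CS}.

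\begin{lemma}\label{lemWeight}
Assume \eqref{eqT}, \eqref{eqSemi} and $m\ge3$. There are an upper semicontinuous function $\omega:\R^m\to[0,1]$, a ball $B$ and a constant $c_1>0$ such that
\begin{equation}\label{eqL1}
\int f\,\dd\mu\le C\int\omega|\nabla f|\,\dd\mu+C\int_Bf\,\dd\mu
\end{equation}
for every compactly supported Lipschitz $f\ge0$, and
\begin{equation}\label{eqLength}
\int_\sigma\frac{\dd s}{\omega}\ge c_1|x-y|^2
\end{equation}
for every rectifiable curve $\sigma$ from $x$ to $y$.
\end{lemma}

\begin{proof}
{\bf Step 1} (triangulation). We use a locally finite triangulation of $\R^m$ into closed $m$-simplices $S$, of diameter $h_S$, with the following properties.
\begin{itemize}
\item Each $S$ lies in a cube $Q_y$, the oscillation of $V$ on $S$ is at most $1$, and $h_S\le(1+|x|)^{-1}$ on $S$.
\item There are finitely many similarity types, and simplices that meet have comparable diameters.
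\item The vertices carry labels $0,\dots,m$, and each $S$ has one vertex of each label.
\end{itemize}
To construct it, take a positive function $\ell$ with Lipschitz constant $1/(4\sqrt m)$, small enough at each point for the first property. Consider the maximal dyadic cubes $Q$ whose side is at most $\min_Q\ell$. Two such cubes that meet have sides in ratio at most $2$. Those relatively open faces of the cubes, of dimensions $0,\dots,m$, which meet no smaller cube of the family form a cell decomposition of $\R^m$. Take its barycentric subdivision, and label the centre of each cell by its dimension.

Each vertex belongs to boundedly many simplices, and these have comparable $\mu$-measures. On each simplex, $\mu$ is comparable to a multiple of Lebesgue measure.

{\bf Step 2} (chambers). Functions on the vertices will be extended affinely to each simplex. Let $\lambda_i$ be the indicator of the vertices with label $i$, and put $\Theta=\lambda_0+\lambda_1$. For $z\in\mathcal Z$ and a vertex $v$, define
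\[ \theta_z(v)=\varepsilon\sum_{S\ni v}\frac{\nu_z(S)}{\mu(S)} . \]
By \eqref{eqDom}, the family $(\theta_z)$ is locally finite, and we can fix $\varepsilon>0$ so that $\sum_z\theta_z\le\frac13$. Order $\mathcal Z$ as a sequence, and put
\[ F_z=\tfrac13+\sum_{z'\text{ before }z}\theta_{z'},\qquad F_\infty=\tfrac13+\sum_z\theta_z . \]
Let $S^-=S\cap\{\lambda_0+\lambda_m\le\frac34\}$. We cut $S$ into the following convex polytopes, called \emph{chambers}:
\begin{itemize}
\item the \emph{hall} $S^+=S\cap\{\lambda_0+\lambda_m\ge\frac34\}$;
\item two \emph{side chambers}, $S^-\cap\{\Theta\le\frac13\}$ and $S^-\cap\{\Theta\ge F_\infty\}$;
\item the \emph{slabs} $P_{z,S}=S^-\cap\{F_z\le\Theta\le F_z+\theta_z\}$, for those $z$ with $\theta_z\not\equiv0$ on $S$.
\end{itemize}

Let $v_0,\dots,v_m$ be the vertices of $S$, numbered by label. Let $\Pi$ be $S^-$ or one of its $m+2$ facets. We claim that
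\begin{equation}\label{eqVol}
|P_{z,S}\cap\Pi|\asymp h_S^{\dim\Pi}\sum_{i:\ \lambda_i\not\equiv0\text{ on }\Pi}\theta_z(v_i),
\end{equation}
where the measure on the left is taken in the dimension of $\Pi$.

By an affine map we may assume that $S$ is the standard simplex. Since $m\ge3$, the four points
\[ v_1,\qquad\tfrac34v_0+\tfrac14v_2,\qquad v_2,\qquad\tfrac34v_m+\tfrac14v_1 \]
lie in $S^-$, and $\Theta$ takes the values $1,\frac34,0,\frac14$ at them. Every $\Pi$ contains one of the first two points and one of the last two. This is the only use of the restriction on the dimension. It follows that, for every affine $F:S\to[\frac13,\frac23]$, the hyperplane $\{\Theta=F\}$ cuts the relative interior of $\Pi$ transversally. The surface integrals
\[ J_i(F)=\int_{\Pi\cap\{\Theta=F\}}\frac{\lambda_i}{|\nabla_\Pi(\Theta-F)|} \]
are therefore continuous in $F$, and positive unless $\lambda_i\equiv0$ on $\Pi$. As $F$ ranges over a compact set, the positive ones are bounded above and away from zero. The left side of \eqref{eqVol} equals $\sum_i\theta_z(v_i)\int_0^1J_i(F_z+t\theta_z)\,\dd t$, which proves the claim. The same compactness shows that every slab contains a point at distance at least $ch_S$ from $\partial S^-$.

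{\bf Step 3} (doors and the weight). We join the following pairs of chambers:
\begin{itemize}
\item[(a)] $P_{z,S}$ and $P_{z,S'}$, if $S\cap S'$ is a facet on which $\theta_z\not\equiv0$;
\item[(b)] $S^+$ and each side chamber of $S$;
\item[(c)] $S^+$ and the slab $P_{z,S}$, if it exists and $S\subset Q_z\cup Q_{z^*}$.
\end{itemize}
In each case the two chambers intersect in a convex polytope of dimension $m-1$. We shrink it by the factor $\frac12$ about its centroid and call the result a \emph{door}. A point of a door belongs to exactly two chambers, so the doors are disjoint.

For each chamber $P$, let $\phi_P$ be the function of Lemma \ref{lemConvex} associated with the doors of $P$. Define
\[ \omega(x)=\frac{\phi_P(x)}{1+|x-z|}\quad\text{on }P=P_{z,S},\qquad \omega=\phi_P\quad\text{on the other chambers}. \]
At a point of several chambers we take the largest value. Then $\omega$ is upper semicontinuous, and $\{\omega>0\}$ consists of the interiors of the chambers and the doors.

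Each chamber in $S$ has width at least $ch_S$ in the direction normal to any of its doors. The centroid of a convex body is at distance at least $1/(m+1)$ times the width from a supporting hyperplane. Together with \eqref{eqVol}, this bounds from below the volumes of both cones over a door. In case (a), they are at least $c\,\theta_z(v)|S|$ for each vertex $v$ of $S\cap S'$. In cases (b) and (c), they are at least $c|P|$, where $P$ is the chamber joined to $S^+$.

{\bf Step 4} (proof of \eqref{eqL1}). Write $e(E)=\int_E\omega|\nabla f|\,\dd\mu$ and $e_z=\sum_Se(P_{z,S})$. Let $f_{z,S}$ be the average of $f$ on $P_{z,S}$. If this slab exists, then $|x-z|\le|x|+4$ on $S$ by \eqref{eqDom}, so that $h_S(1+|x-z|)\le C$ there. Lemma \ref{lemConvex} and Step 3 therefore give
\begin{equation}\label{eqLocal}
\sum_{P\subset S}\int_P|f-f_P|\,\dd\mu+\sum_{P\text{ joined to }S^+}\mu(P)\,|f_P-f_{S^+}|\le Ce(S).
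\end{equation}
Two simplices $S,S'$ with a common vertex $v$ are connected by a chain of simplices in which consecutive ones share a facet containing $v$. If $\theta_z(v)>0$, we apply Lemma \ref{lemConvex} to the doors of type (a) along this chain and get
\begin{equation}\label{eqStar}
\theta_z(v)\mu(S)\,|f_{z,S}-f_{z,S'}|\le Ch_S(1+|v-z|)\sum_{S''\ni v}e(P_{z,S''}).
\end{equation}

Fix $z\in\mathcal Z$. Let $g\ge0$ be the piecewise affine function with $g(v)=\max_{S\ni v}f_{z,S}$ if $\theta_z(v)>0$, and $g(v)=0$ otherwise. For $S$ with $\nu_z(S)>0$, put $\Delta_S=\max_S|g-f_{z,S}|$. Then $|\nabla g|\le C\Delta_S/h_S$ on $S$, and $\theta_z(v)\mu(S)\ge\varepsilon\nu_z(S)$ at every vertex of $S$. Hence \eqref{eqStar} implies
\begin{equation}\label{eqGrad}
\int\frac{|\nabla g|}{1+|x-z|}\,\dd\nu_z+\sum_S\nu_z(S)\Delta_S\le Ce_z .
\end{equation}
Using first \eqref{eqVol} and the definition of $\theta_z$, and then \eqref{eqGrad} and \eqref{eqChannel}, we obtain
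\begin{align*}
\sum_S\mu(P_{z,S})f_{z,S}&\le C\sum_v\sum_{S\ni v}\nu_z(S)g(v)\le C\int g\,\dd\nu_z+Ce_z\\
&\le Ce_z+C\sum_{S\subset Q_{z^*}}\nu_z(S)f_{z,S}.
\end{align*}

Now sum over $z$. The slabs in the last sum are joined to their halls, and $\nu_z(S)\le C\mu(P_{z,S})$. So \eqref{eqLocal} allows us to replace $f_{z,S}$ there by $f_{S^+}$. Since $\mu(S)f_{S^+}\le C\int_Sf\,\dd\mu$, this gives
\begin{equation}\label{eqSlabs}
\sum_{z,S}\mu(P_{z,S})f_{z,S}\le Ce(\R^m)+C\sum_S\delta_S\int_Sf\,\dd\mu,\qquad \delta_S=\sum_{z:\ S\subset Q_{z^*}}\frac{\nu_z(S)}{\mu(S)} .
\end{equation}

It remains to treat the other chambers. If $S\subset Q_z$ with $z\in\mathcal Z$, then $\nu_z(S)\ge\mu(S)$, so $\mu(P_{z,S})\ge c\mu(S)$. This slab is joined to $S^+$. By \eqref{eqLocal}, the hall and the side chambers $P$ of such an $S$ satisfy
\[ \mu(P)f_P\le C\mu(P_{z,S})f_{z,S}+Ce(S). \]
All remaining simplices lie in a fixed ball $B_0$. Combining these facts with \eqref{eqLocal} and \eqref{eqSlabs} yields
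\[ \int f\,\dd\mu\le Ce(\R^m)+C\sum_S\delta_S\int_Sf\,\dd\mu+C\int_{B_0}f\,\dd\mu . \]
If $z^*=y$, then $|z-y|\ge|y|/4$. So for $S\subset Q_y$, inequality \eqref{eqDom} gives $\delta_S\le C\sum_{|z-y|\ge|y|/4}e^{-c|z-y|^2}$. Thus $\delta_S$ is bounded and tends to zero at infinity. Outside a large ball, the middle term is absorbed by the left side, and \eqref{eqL1} follows.

{\bf Step 5} (proof of \eqref{eqLength}). Let $r=|x-y|$. Since $\omega\le1$, we may assume that $r\ge20\sqrt m$. We may also assume that $|x|\ge|y|$ and that the integral is finite. If $\omega(p)=0$, then $\omega(p')\le C_p|p'-p|$ for $p'$ near $p$. Hence $\sigma$ stays in $\Omega=\{\omega>0\}$.

For $k\in\Z^m$, let $X_k$ be the part of $\Omega$ covered by the halls and side chambers in $Q_k$. For $z\in\mathcal Z$, let $Y_z$ be the part covered by the slabs of index $z$. These sets are relatively closed and form a locally finite cover of $\Omega$. By the list of doors, the $X_k$ are pairwise disjoint, the $Y_z$ are pairwise disjoint, and $Y_z$ can meet $X_k$ only if $k\in\{z,z^*\}$. In particular, an arc avoiding $X=\bigcup_kX_k$ stays in a single $Y_z$.

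Stop $\sigma$ when it first reaches distance $r/4$ from $x$. As $|x|\ge r/2$, the stopped curve lies in $\{|\cdot|\ge r/4\}$. We claim that it has a subarc whose interior avoids $X$ and whose endpoints are at distance $l\ge r/20$.

Suppose first that it meets two different sets $X_k$. Then it has a subarc joining two of them whose interior avoids $X$. This subarc joins $Q_z$ to $Q_{z^*}$ for some $z$ with $|z|\ge r/4-\sqrt m\ge r/5$, so $l\ge|z|/3-\sqrt m\ge|z|/4\ge r/20$. If it meets exactly one $X_k$, then the part before the first visit or the part after the last visit has $l\ge\frac12(r/4-\sqrt m)\ge r/10$. If it meets none, take the whole stopped curve.

In the interior of this subarc, $1/\omega\ge|\cdot-z|$ for a single $z$. One of its endpoints is at distance at least $l/2$ from $z$. The piece of length $l/4$ next to that endpoint contributes at least $l^2/16$ to the integral, which proves \eqref{eqLength}.
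\end{proof}

We can now prove Theorem \ref{thmMain}.

\begin{proof}
$(1)\Rightarrow(3)$. We first smooth the weight of Lemma \ref{lemWeight}. The continuous functions
\[ \omega_k(x)=\sup_y\{\omega(y)-k|x-y|\}+1/k,\qquad k\ge1, \]
satisfy $\omega<\omega_k\le2$ and decrease to $\omega$. For $n\ge1$, let $E_n=\{2^{n-1}\le|x|\le2^{n+2}\}$. We claim that there is $k_n$ such that every curve in $E_n$ with endpoints at distance $l\ge1$ satisfies $\int\dd s/\omega_{k_n}\ge c_1l^2/2$.

If not, choose an offending curve for each $k$. These curves have bounded Euclidean length. After parametrization at constant speed, a subsequence converges uniformly to a curve $\sigma$ with endpoints at distance $l\ge1$. Lower semicontinuity of length gives $\int_\sigma\dd s/\omega_j\le c_1l^2/2$ for each $j$. Letting $j\to\infty$ contradicts \eqref{eqLength}.

Since $\omega$ is upper semicontinuous, a partition of unity provides a smooth function $\tilde\omega$ with $\omega<\tilde\omega\le2$ everywhere and $\tilde\omega\le\omega_{k_n}$ on each $E_n$. Consider a curve from $x$ to $y$ with $|x|\ge|y|$ and $r=|x-y|\ge4$. When stopped at distance $r/4\le|x|/2$ from $x$, it lies in one $E_n$. So $\int\dd s/\tilde\omega\ge c_1r^2/32$. The bound $\int\dd s/\tilde\omega\ge r/2$ holds for every $r$. Hence $aI$ is admissible for $a=\kappa\tilde\omega^2$ with $\kappa>0$ small.

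Apply \eqref{eqL1} to $f^2$ and use the Cauchy-Schwarz inequality. For some $c>0$ and some nonnegative $\chi\in C_c^\infty$, we get
\[ 2c\int f^2\,\dd\mu\le\int\big(a|\nabla f|^2+\chi f^2\big)\,\dd\mu,\qquad f\in C_c^\infty . \]
Thus the form $\int(a|\nabla f|^2+(\chi-c)f^2)\,\dd\mu$ is coercive on the completion of $C_c^\infty$ for the squared norm $\int(a|\nabla f|^2+f^2)\,\dd\mu$. As in \cite{Liu17}, we use the Lax-Milgram theorem to find in this space a weak solution of
\[ -\LL_au+(\chi-c)u=c . \]
Testing against the negative part of $u$ shows that $u\ge0$. The coefficients are $C^1$ and locally uniformly elliptic, so $u\in C^2$. Then $W=1+u$ satisfies $\LL_aW=-cW+\chi u$, which gives (3).

$(3)\Rightarrow(2)$. For compactly supported Lipschitz $f$, integration by parts gives $\int f^2(-\LL_aW/W)\,\dd\mu\le\int a|\nabla f|^2\,\dd\mu$, as in \cite{BBCG}. Hence
\[ c\int f^2\,\dd\mu\le\int a|\nabla f|^2\,\dd\mu+b\int_{B(0,R)}f^2\,\dd\mu . \]
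Since $a\le1$, cutting off extends this to all locally Lipschitz $f\in L^2(\mu)$. Subtract from $f$ its average over $B(0,R)$ and apply the Poincar\'e inequality on that ball.

$(2)\Rightarrow(1)$. Statement (2) is the Poincar\'e inequality for $\mu$ on the complete Riemannian manifold $(\R^m,A^{-1})$. By the theorem of Bobkov-Gentil-Ledoux \cite{BGL}, in the form of \cite[Theorem 22.25]{Vil}, the optimal transport cost from $\nu$ to $\mu$ for the cost function $\min\{\rho_A,\rho_A^2\}$ is at most $CH(\nu|\mu)$. By \eqref{eqAdm}, this cost function dominates $|x-y|^2$.
\end{proof}

\section{Proof of Proposition \ref{propLip} and Theorem \ref{thmEx}}\label{secPert}

We start with Proposition \ref{propLip}.

\begin{proof}
Assume (2) for $\mu$. Then $\mu$ satisfies $W_2H$ and is Gaussian integrable, so $\mu(e^\psi)<\infty$. Let $\Lambda$ be the Lipschitz constant of $\psi$, let $\varepsilon=C_A^{-1/2}$, and put
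\[ \bar\psi(x)=\inf_y\{\psi(y)+\varepsilon\rho_A(x,y)\} . \]
By \eqref{eqAdm}, we have $0\le\psi-\bar\psi\le\sup_{r\ge0}(\Lambda r-\varepsilon r^2)=\Lambda^2/(4\varepsilon)$. Also $\Gamma_A(\bar\psi)\le\varepsilon^2$ a.e.

Given a locally Lipschitz $f\in L^2(\mu_\psi)$, choose $t$ so that $u=(f-t)e^{\bar\psi/2}$ has $\mu$-mean zero. Statement (2) gives, with norms in $L^2(\mu)$,
\[ \|u\|\le C_A^{1/2}\big\|\Gamma_A(f)^{1/2}e^{\bar\psi/2}\big\|+\tfrac12\|u\| . \]
Replacing $\bar\psi$ by $\psi$, we conclude that
\[ \mathrm{Var}_{\mu_\psi}(f)\le4C_Ae^{\Lambda^2/(4\varepsilon)}\int\Gamma_A(f)\,\dd\mu_\psi . \]

For the second assertion we may assume $m\ge3$, by adding Gaussian coordinates and projecting back at the end. Theorem \ref{thmMain} gives (2) for $\mu$, and hence for $\mu_\psi$. If $\psi$ is smooth, $(2)\Rightarrow(1)$ finishes the proof. A general $\psi$ differs from a smooth Lipschitz function by a bounded one, and $W_2H$ is stable under bounded perturbations \cite{GRS}.
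\end{proof}

Finally, we prove Theorem \ref{thmEx}. The example has two parallel strips separated by a region of very low density. Optimal transport can cross this region at a bounded cost, whereas the Dirichlet form barely connects the distant parts of the two strips.

\begin{proof}
It suffices to treat $m=2$, since we can then take a product with a Gaussian measure.

{\bf Step 1} (the measure). Let $\beta(t)=\exp(-1/(1-t^2))$ for $|t|<1$, and $\beta(t)=0$ otherwise. Choose a smooth even function $U$ with $U(t)\ge t^2$ on $\R$ and $U'\ge1$ on $[4,\infty)$, such that for all $n\ge1$
\[ U(4^n)=16^{n+1},\qquad U'=1\ \text{ on }[4^n,2\cdot4^n] . \]
Let $\mu=\nu_0+\nu_1+\nu_2$, where, with a common normalizing constant $Z$,
\begin{gather*}
\nu_0=Z^{-1}e^{-|x|^2-|x|^4}\dd x,\qquad \nu_1=Z^{-1}e^{-x_1^2}\beta(x_2-3)\,\dd x,\\
\nu_2=Z^{-1}e^{-U(x_1)}\beta(x_2)\,\dd x .
\end{gather*}
The density of $\mu$ is smooth and positive.

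After normalization, $\nu_0$ and $\nu_1$ are strongly log-concave, so they satisfy $W_2H$ and the Poincar\'e inequality, see \cite{BL}. The product measure $\nu_2$ satisfies the Poincar\'e inequality because $U'\ge1$ on $[4,\infty)$. The measures $\nu_0\wedge\nu_1$ and $\nu_0\wedge\nu_2$ are nonzero, so the three averages of a function $f$ differ by at most $C(\int|\nabla f|^2\,\dd\mu)^{1/2}$. Hence $\mu$ satisfies the Poincar\'e inequality. As is known, see \cite{Liu20} and the references there, this implies
\begin{equation}\label{eqVar}
W_2^2(h\mu,\mu)\le C\,\mathrm{Var}_\mu(h)
\end{equation}
for every probability density $h$.

{\bf Step 2} ($\mu$ satisfies $W_2H$). Let $h$ be a probability density with $\mathcal H=H(h\mu|\mu)=\int(h\log h-h+1)\,\dd\mu<\infty$. Put $g=(h-2)_+$ and $\Phi(u)=(1+u)\log(1+u)\ge u$. Comparing the integrands pointwise gives
\begin{equation}\label{eqEnt}
\int\big(\Phi(g)+(h\wedge2-1)^2\big)\,\dd\mu\le C\mathcal H .
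\end{equation}
We keep $(h\wedge2)\mu$ in place and move the three measures $g\nu_i$.

First translate $g\nu_2$ by the vector $(0,3)$, at quadratic cost $9\int g\,\dd\nu_2\le C\mathcal H$. The translate of $\nu_2$ is dominated by $\nu_1$, and $\Phi$ is convex with $\Phi(0)=0$. So the result is a measure $g'\nu_1$ with $\int\Phi(g')\,\dd\nu_1\le\int\Phi(g)\,\dd\nu_2$. We are left with three measures of the form $u\eta$, where $\eta\in\{\nu_0,\nu_1\}$ and $\int\Phi(u)\,\dd\eta\le C\mathcal H$.

Let $\bar u$ be the $\eta$-average of $u$, so that $0\le\bar u\le1/\eta(\R^2)$. By $W_2H$ for $\eta$, there is a transport plan from $(1+u)\eta$ to $(1+\bar u)\eta$ with cost at most
\[ C\int(1+u)\log\frac{1+u}{1+\bar u}\,\dd\eta\le C\int\Phi(u)\,\dd\eta . \]
Multiply this plan by $u/(1+u)$, evaluated at the starting point. The new plan carries $u\eta$ to a measure dominated by $C\mu$, at cost at most $C\mathcal H$.

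Altogether, $W_2^2(h\mu,\tilde h\mu)\le C\mathcal H$ for a density $\tilde h=h\wedge2+k$ with $0\le k\le C$ and $\mu(k)=\mu(g)$. By \eqref{eqEnt}, we have $\mathrm{Var}_\mu(\tilde h)\le C\mathcal H$. Now \eqref{eqVar} and the triangle inequality give $W_2^2(h\mu,\mu)\le C\mathcal H$.

{\bf Step 3} (the perturbation). Take a nonzero $\zeta\in C_c^\infty(1,2)$, and take $\xi\in C_c^\infty(-2,2)$ with $\xi=1$ on $[-1,1]$. Let $f_n(x)=\zeta(4^{-n}x_1)\xi(x_2)$. On $[4^n,2\cdot4^n]$, the function $e^{t-U(t)}$ equals a constant $\kappa_n\ge e^{-16^{n+1}}$. The support of $f_n$ has zero $\nu_1$-measure and lies in $\{|x|^4\ge256^n\}$. Therefore
\[ \int f_n^2e^{x_1}\,\dd\mu\ge c\,4^n\kappa_n,\qquad \int|\nabla f_n|^2e^{x_1}\,\dd\mu\le C4^{-n}\kappa_n+Ce^{-256^n} . \]
For $\psi=x_1$, the $\mu_\psi$-measure of the support of $f_n$ tends to zero, so $\mathrm{Var}_{\mu_\psi}(f_n)\ge\frac12\mu_\psi(f_n^2)$ for large $n$. Thus $\mu_\psi$ satisfies no Poincar\'e inequality.

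If statement (2) held for $\mu$, it would hold for $\mu_\psi$ by Proposition \ref{propLip}. Since $A\le I$, this would give a Poincar\'e inequality for $\mu_\psi$. So (2) is false, and so is (3).
\end{proof}

\end{document}
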